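# The dimension needed to represent a rough random field locally as a smooth trace of a stationary field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral phase models of Anderes and Guinness describe a nonstationary field on $\mathbb R^d$ as the trace of a stationary field on $\mathbb R^{2d}$. We show that this dimension is too small for a general theory when $d\ge3$. Consider unit variance covariances of Matérn type with fixed smoothness $0<\nu<1$, which vary smoothly in space and are elliptical at a base point. Let $\mu$ be the least dimension in which each of them equals $K(\theta(x)-\theta(y))$ near that point, with $\theta$ smooth and $K$ a stationary covariance on $\mathbb R^\mu$. We prove that $3d-6\log_2d\le\mu\le3d-1$ and $\mu>2d$ for all $d\ge3$, and that $\mu=3d-1$ for $d=3,5,9,17,\ldots$. In the plane, $\mu=4$ when $\nu<(7-\sqrt{33})/2$. A slightly weaker lower bound holds even if one only asks that the two Gaussian laws not be orthogonal. The obstruction is topological.

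## 1. Introduction

A standard way to build a nonstationary random field is to restrict a stationary field to a curved surface. Sampson and Guttorp [18] deform the index space, and Bornn, Shaddick and Zidek [4] add latent coordinates. Anderes and Guinness [2] develop a fast quadratic estimate for *locally invariant* covariances $K(x-y,\theta(x)-\theta(y))$, where $\theta:\mathbb R^d\to\mathbb R^d$. They close by proposing the wider class

$$C(x,y)=K(\theta(x)-\theta(y)),\qquad \theta:\mathbb R^d\to\mathbb R^M,\tag{1}$$

as a possible route to a general theory of nonstationarity.

In this paper we ask how large $M$ must be. A pair $(x,y)$ has $2d$ coordinates, so $2d$ is the natural guess. For rough fields and smooth $\theta$ we show that the local answer is asymptotic to $3d$, and we find it exactly for infinitely many $d$. In three dimensions it is eight. The lower bounds allow both $K$ and $\theta$ to be tailored to the covariance.

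The closest statistical result is that of Perrin and Meiring [16], summarized in [4] as saying that a field on $\mathbb R^d$ can be represented as second order stationary in $\mathbb R^{2d}$. Perrin and Schlather [17] treat finitely many sites. We require $\theta$ to be smooth and $K$ to be nonnegative definite on all of $\mathbb R^M$, and we make no assertion about weaker notions of representation.

The closest geometric results concern embeddings with no parallel tangent lines or no parallelograms of a prescribed type [7, 8, 11]. These papers supply the link with odd maps of spheres that we use. In particular, the number $3d-1$ appears in Harrison's construction of totally nonparallel immersions [11]. They do not settle our question, because an embedding may contain parallelograms and still represent a given covariance. We rule this out by counting Taylor coefficients, a method familiar from Riemannian nonembedding theorems [10]. Our upper bound extends a function from the chords of a surface, in the spirit of the Finsler embeddings of [5], but must also preserve positive definiteness.

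Section 2 states the results and proves the lower bounds. Section 3 constructs the representations. The analytic details are in Appendix A.

### 1.1 Notation

Throughout, $0<\nu<1$, $\alpha=2\nu$, and $D$ is the least power of two with $D\ge d$. Smooth means $C^\infty$, and $d\theta(x)$ is the derivative of $\theta$ at $x$. For a function $f(s,h)$ of a midpoint and a lag we write

$$f[x,y]=f\big(\tfrac{x+y}2,\,x-y\big).$$

A *stationary covariance* is an even real function $K$ for which $K(z-z')$ is nonnegative definite. We associate with it $N(z)=(K(0)-K(z))^{1/2}$. Constants $c$ may change from line to line.

## 2. Traces of stationary random fields

**Definition 1.** A *representation of $C$ in dimension $M$* on an open set $U$ is a map $\theta:U\to\mathbb R^M$ and a stationary covariance $K$ on $\mathbb R^M$ such that (1) holds on $U\times U$.

Padding $\theta$ with zeros gives a representation in every larger dimension. A spectral phase model has a representation in dimension $2d$, since its kernel is

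$$K(h,w)=(2\pi)^{-d}\int e^{i(h\cdot k+w\cdot\eta_k)}C_k\,dk.$$

So does any locally invariant model whose kernel $K$ is continuous and yields a covariance for every smooth $\theta$. To see this, interpolate arbitrary values of $\theta$ at distinct sites and pass to limits.

**Definition 2.** A symmetric function $C(x,y)$, defined for $x,y$ near $0\in\mathbb R^d$, is *$\nu$-regular* if $C(x,x)=1$ and $1-C(x,y)=\gamma[x,y]$. Here $\gamma=\gamma_0+\gamma_1$, both terms are smooth for $h\ne0$, and:

1. $\gamma_0(s,h)$ is homogeneous of degree $\alpha$ in $h$, and $\gamma_0(0,h)=|Ah|^\alpha$ for an invertible matrix $A$;
2. for some $\delta>0$, $|\partial_s^a\partial_h^b\gamma_1|\le c_{ab}|h|^{\alpha+\delta-|b|}$ for all multi-indices $a,b$.

The Matérn correlation has the form $f_1(t^2)-t^{\alpha}f_2(t^2)$, with $f_1,f_2$ entire, $f_1(0)=1$ and $f_2(0)>0$. Hence the class contains its warpings by diffeomorphisms, and the Paciorek–Schervish correlations [15] with smooth anisotropy matrix and constant smoothness $\nu$.

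Let $\mu(d,\nu)$ be the least $M$ such that every $\nu$-regular covariance function has, on some neighborhood of $0$, a representation in dimension $M$ with $\theta$ smooth and $K$ continuous.

**Claim 1 (The minimal dimension).** *Let $0<\nu<1$.*

*(a) For every $d$, $\;2d\le\mu(d,\nu)\le3d-1$.*

*(b) For $d\ge3$,*
$$\mu(d,\nu)\ge\max\{d+D+1,\;3d-6\log_2d\}.$$
*In particular $\mu(d,\nu)>2d$, and $\mu(d,\nu)=3d-1$ when $d-1$ is a power of two.*

*(c) If $\nu<(7-\sqrt{33})/2\approx0.628$, then $\mu(2,\nu)=4$.*

Thus for fields of exponential type, $\nu=1/2$, dimension $2d$ suffices exactly when $d\le2$. The next result shows that the failure can be visible in one realization.

**Claim 2 (Orthogonality).** *Let $d\ge3$, $0<\nu<1$ and $M<\max\{d+D,\;3d-6\log_2d\}$. There are an integer $\ell$ and a $\nu$-regular covariance function $C$ on a ball $U_0$ with the following property. For every nonempty open $U\subset U_0$, every $C^\ell$ map $\theta:U\to\mathbb R^M$ and every stationary covariance $K$, the mean zero Gaussian laws on $U$ with covariances $C$ and $K(\theta(x)-\theta(y))$ are orthogonal.*

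Claim 2 covers $M=2d$ for every $d\ge3$ other than $4$, $8$ and $16$. Claim 1 follows by combining it with Claims 4, 7 and 8 below.

### 2.1 Unavoidable parallelograms

If $\theta(x)-\theta(y)=\theta(x')-\theta(y')$, then (1) forces $C(x,y)=C(x',y')$. We find such parallelograms as zeros of *biskew* maps, meaning continuous maps $\Phi(u,v)$ that are odd in each variable.

**Claim 3 (Zeros of biskew maps).**

*(i) A biskew map $\Phi:S^{d-1}\times S^{d-1}\to\mathbb R^m$ with $\Phi(u,v)=\Phi(v,u)$ has a zero if $m<d$. It also has a zero if $d\ge3$ and $m\le D$.*

*(ii) For $d\ge3$, a biskew map $\Phi:S^{d-2}\times S^{d-1}\to\mathbb R^m$ has a zero if $m<\max\{D,\,2d-6\log_2d\}$.*

*Proof.* The case $m<d$ of (i) is the Borsuk–Ulam theorem. González [9, Theorem 1.5] proves that for $e\ge1$ there is no symmetric biskew map $S^{2^e}\times S^{2^e}\to S^r$ with $r<2^{e+1}$. Apply this with $2^e=D/2\le d-1$.

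For (ii), suppose $\Phi$ has no zero. Hopf's theorem [12] gives $(X+Y)^m=0$ in $\mathbb F_2[X,Y]/(X^{d-1},Y^d)$. The monomial $X^{D/2-1}Y^{D/2}$ survives in $(X+Y)^{D-1}$, so $m\ge D$.

Next, $\Phi$ restricts to a zero-free biskew map on $S^{d-2}\times S^{d-2}$. Since $m-1>d-2$, the theorem of Adem, Gitler and James [1] gives an immersion of $\mathbb{RP}^{d-2}$ in $\mathbb R^{m-1}$. Davis [6] proves that $\mathbb{RP}^{2(j+\beta-1)}$ does not immerse in $\mathbb R^{4j-2\beta}$, where $\beta$ is the number of binary ones of $j\ge1$.

Put $\lambda=\lfloor\log_2d\rfloor$ and $j=\lfloor d/2\rfloor-\lambda$. If $j\le0$, the bound $m\ge2d-6\lambda$ is trivial. Otherwise $\beta\le\lambda$ and $2(j+\beta-1)\le d-2$, so $m\ge4j-2\beta+2\ge2d-6\lambda$. ∎

Both lower bounds use the same counting scheme. Assume $M\ge d$ and put $m=M-d$. Fix a large integer $n$ and set $\ell=\lceil(n+1)/\nu\rceil+1$. A *jet* is a pair $J=(x_0,T)$, where $T:\mathbb R^d\to\mathbb R^M$ is a polynomial of degree at most $\ell$ and $dT(x_0)$ is injective. Jets form a semialgebraic set $\mathcal J$ with

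$$\dim\mathcal J=d+M\binom{\ell+d}{d}=O(n^d).\tag{2}$$

We will show that each jet imposes at least $c\,n^{d+1}$ linear conditions on a polynomial covariance model, with $c>0$ depending only on $d$.

We need two standard facts [3]. First, a set defined by polynomial inequalities and quantifiers is semialgebraic. Second, if a semialgebraic subset of $\mathcal J\times\mathbb R^p$ has fibers of dimension at most $r$ over $\mathcal J$, then its projection to $\mathbb R^p$ has dimension at most $r+\dim\mathcal J$.

When a jet is fixed, we translate so that $x_0=0$ and $T(0)=0$, and choose linear coordinates on $\mathbb R^M$ in which $dT(0)h=(h,0)$. The inverse function theorem then gives smooth maps $\varphi$ and $g$ near $0$ with

$$T(\varphi(z))=(z,g(z)),\qquad\varphi(z)=z+O(|z|^2),\qquad g(z)\in\mathbb R^m.\tag{3}$$

### 2.2 A covariance with no low dimensional representation

**Claim 4 (Exact lower bound).** *Let $0<\nu<1$. Suppose that $M=2d-1$, or that $d\ge3$ and $M=d+D$. There are an integer $\ell$ and a polynomial $q(s,h)=|h|^2+O(|h|^4)$ such that $C(x,y)=1-q[x,y]^\nu$ is a $\nu$-regular covariance function on a ball $U_0$. On no nonempty open subset of $U_0$ does $C$ have a representation in dimension $M$ with $\theta\in C^\ell$.*

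*Proof.* Let $\mathcal P$ be the space of polynomials in $(s,h)$ of total degree at most $n$ whose monomials all have even degree at least four in $h$. For $p\in\mathcal P$ put $q=|h|^2+p$. The corresponding $C$ is $\nu$-regular. By Claim 7, whose proof is independent of this section, it is a covariance function on a ball $U_0$. We take $U_0$ small enough that $q\asymp|h|^2$ there.

For a jet $J$, let $\mathcal V_J$ be the vector space of polynomials $f(s,h)$ for which there is a constant $c>0$ such that

$$|f[x,y]-f[x',y']|\le c\rho^{n+1}\tag{4}$$

whenever $0<\rho<1/c$, the four points lie within $\rho$ of $x_0$, and $T(x)-T(y)=T(x')-T(y')$.

*Step 1: a representation puts $q$ in some $\mathcal V_J$.* Suppose (1) holds on a ball with $\theta\in C^\ell$. Then $N(\theta(x)-\theta(y))=q[x,y]^{\nu/2}$. By Claim 9 in the appendix, $d\theta(x_0)$ is injective at some $x_0$, and $N$ is $\nu$-Hölder on the span of the chords of $\theta$.

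Let $T$ be the Taylor polynomial of $\theta$ of degree $\ell$ at $x_0$. For four points as in (4), the two chords of $\theta$ differ by $O(\rho^\ell)$. The two values of $q^{\nu/2}$, and hence those of $q$, therefore differ by $O(\rho^{\ell\nu})=O(\rho^{n+1})$. So $q\in\mathcal V_J$.

*Step 2: $\mathcal V_J\cap\mathcal P$ has codimension at least $c\,n^{d+1}$ in $\mathcal P$.* Use the normalization (3), noting that $\mathcal P$ is invariant under translation of $s$. Fix $z\in\mathbb R^d$ and $r>0$. For small $\varepsilon$, the map

$$\Phi(u,v)=\sum_{\sigma,\tau=\pm1}\sigma\tau\,g\big(\varepsilon(z+\sigma ru+\tau rv)\big)$$

is symmetric and biskew. By Claim 3(i) it has a zero $(u,v)$, depending on $\varepsilon$. Define

$$x,y=\varphi(\varepsilon(z+rv\pm ru)),\qquad x',y'=\varphi(\varepsilon(z-rv\pm ru)).$$

By (3), $T(x)-T(y)=T(x')-T(y')$. The midpoints $s,s'$ and the lag $h=x-y$ satisfy

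$$s=\varepsilon(z+rv)+O(\varepsilon^2),\quad s'=\varepsilon(z-rv)+O(\varepsilon^2),\quad h=2\varepsilon ru+O(\varepsilon^2).$$

Let $\mathcal E$ be the span of the functions $s^a|h|^{2b}$ with $b\ge2$ and $|a|+2b\le n-1$. For large $n$ its dimension is at least $c\,n^{d+1}$. Suppose that $0\ne f\in\mathcal E$ and that $f,s_1f,\ldots,s_df$ all belong to $\mathcal V_J$. The identity

$$(s_i-s_i')f[x,y]=\big(s_if[x,y]-s_i'f[x',y']\big)-s_i'\big(f[x,y]-f[x',y']\big)\tag{5}$$

and the bound $|s-s'|\ge\varepsilon r$ give $f[x,y]=O(\varepsilon^n)$.

The lowest homogeneous part of $f$ has some degree $j\le n-1$. Write it as $|h|^{2b}f_1(s,|h|^2)$ with $f_1(\cdot,0)\not\equiv0$. Divide by $\varepsilon^j$ and let $\varepsilon\to0$ along a sequence on which $v$ converges. This gives $f_1(z+rv,4r^2)=0$ for some unit vector $v$. Letting $r\to0$ gives $f_1(z,0)=0$. Since $z$ was arbitrary, this is a contradiction.

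Hence $f\mapsto(f,s_1f,\ldots,s_df)$ injects $\mathcal E$ into $(\mathcal P/(\mathcal V_J\cap\mathcal P))^{d+1}$. The codimension is therefore at least $\dim\mathcal E/(d+1)$.

*Step 3: counting.* The set $\{(J,p):|h|^2+p\in\mathcal V_J\}$ is semialgebraic. Each fiber over $\mathcal J$ is empty or a coset of $\mathcal V_J\cap\mathcal P$. By (2), the projection of this set to $\mathcal P$ has codimension at least $c\,n^{d+1}-O(n^d)$, which is positive for large $n$. By Step 1, Lebesgue almost every $p\in\mathcal P$ has the required property. ∎

### 2.3 Orthogonality of the Gaussian laws

Equivalent laws need not have equal covariances, so we now work with the leading term of the variogram. Parallel tangent vectors take the place of parallelograms.

*Proof of Claim 2.* By padding we may assume $M\ge d$. Let $\mathcal Q$ be the space of polynomials $q(s,u)$ that have degree at most $n$ in $s$ and are homogeneous of degree $2n$ in $u$. Let $\mathcal Q_0$ be the affine subspace defined by $q(0,u)=|u|^{2n}$. It has codimension $O(n^{d-1})$.

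For $q\in\mathcal Q_0$ put $C(x,y)=1-q[x,y]^{\nu/n}$. This function is $\nu$-regular. By Claim 7 it is a covariance on a ball $U_0$, on which we may assume $q\asymp|u|^{2n}$.

For a jet $J$, now let $\mathcal V_J$ consist of the $f\in\mathcal Q$ for which there is $c>0$ such that

$$|f(x,u)-f(x',u')|\le c\rho^{n+1}$$

whenever $0<\rho<1/c$, the points $x,x'$ lie within $\rho$ of $x_0$, $|u|,|u'|\le2$, and $dT(x)u=dT(x')u'$.

*Step 1: nonorthogonality puts $q$ in some $\mathcal V_J$.* Let $P$ be the law with covariance $C$ and $P'$ the law with covariance (1), and suppose they are not orthogonal. By the Feldman–Hájek theorem [13] they are equivalent, and

$$E'\xi^2-E\xi^2=\langle S\xi,\xi\rangle$$

for every finite linear combination $\xi$ of the field values $Z(x)$. Here $S$ is a Hilbert–Schmidt operator on their closed span in $L^2(P)$.

The function $q(s,h)^{1/(2n)}$ is Lipschitz, so

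$$|C(x,w)-C(y,w)|\le c|x-y|^{\min(1,2\nu)}=o(|x-y|^\nu).$$

Hence $Z(x)-Z(y)$, divided by its standard deviation under $P$, tends weakly to zero along every sequence with $|x-y|\to0$. Since $S$ is compact,

$$\frac{N(\theta(x)-\theta(y))^2}{q[x,y]^{\nu/n}}\longrightarrow1\quad\text{uniformly as }|x-y|\to0.\tag{6}$$

Claim 9 therefore applies on a small ball. Apply its Hölder bound to the chords $\theta(x+tu)-\theta(x)$ and $\theta(x'+tu')-\theta(x')$, divide by $t^\nu$, and let $t\downarrow0$. By (6),

$$\big|q(x,u)^{\nu/(2n)}-q(x',u')^{\nu/(2n)}\big|\le c\,|d\theta(x)u-d\theta(x')u'|^\nu.$$

Take $x_0$ with $d\theta(x_0)$ injective, and let $T$ be the Taylor polynomial there. Since $d\theta-dT=O(\rho^{\ell-1})$ and $(\ell-1)\nu\ge n+1$, we get $q\in\mathcal V_J$.

*Step 2: $\mathcal V_J$ has codimension at least $c\,n^{d+1}$ in $\mathcal Q$.* Normalize as in (3). Let $\mathcal Q'\subset\mathcal Q$ be the subspace of degree at most $n-1$ in $s$, and set

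$$\mathcal W=\{f\in\mathcal Q':f,s_1f,\ldots,s_df\in\mathcal V_J\}.$$

The codimension of $\mathcal W$ in $\mathcal Q'$ is at most $d+1$ times that of $\mathcal V_J$ in $\mathcal Q$. For $f\ne0$, let $f_0$ denote its part of lowest degree in $s$.

Fix $z\in\mathbb R^d$, $r>0$ and a hyperplane $H$ through the origin. By Claim 3(ii), the biskew map

$$(u,v)\mapsto\big[dg(\varepsilon(z+rv))-dg(\varepsilon(z-rv))\big]u,\qquad u\in H\cap S^{d-1},\ v\in S^{d-1},$$

has a zero. At this zero put

$$x,x'=\varphi(\varepsilon(z\pm rv)),\qquad\tilde u,\tilde u'=d\varphi(\varepsilon(z\pm rv))\,u.$$

Then $dT(x)\tilde u=dT(x')\tilde u'$, $|x-x'|\ge\varepsilon r$ and $\tilde u=u+O(\varepsilon)$. As in (5), $f(x,\tilde u)=O(\varepsilon^n)$ for every $f\in\mathcal W$.

Let $\varepsilon\to0$ and then $r\to0$, along subsequences chosen independently of $f$. We obtain a unit vector $u\in H$ with $f_0(z,u)=0$ for all nonzero $f\in\mathcal W$. Thus every hyperplane contains a line on which all the forms $f_0(z,\cdot)$ vanish. It follows that there are infinitely many such lines for each $z$.

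Let $\mathcal W_j$ consist of zero and the parts $f_0$ of degree $j$ in $s$. Then $\dim\mathcal W=\sum_{j<n}\dim\mathcal W_j$. Choose $\binom{j+d-1}{d-1}$ points $z$ at which forms of degree $j$ can be uniquely interpolated. At each point choose $2n+1$ of the lines just found.

Vanishing at these point–line pairs imposes independent conditions. Indeed, any one pair is singled out by a Lagrange form in $s$ times a product of $2n$ linear forms in $u$. Every element of $\mathcal W_j$ satisfies all of these conditions. Summing over $j<n$, the codimension of $\mathcal W$ in $\mathcal Q'$ is at least $(2n+1)\binom{n+d-1}{d}$.

*Step 3: counting.* As before, $\bigcup_J\mathcal V_J$ is semialgebraic and has codimension at least $c\,n^{d+1}-O(n^d)$ in $\mathcal Q$. For large $n$ this exceeds the codimension of $\mathcal Q_0$. Almost every $q\in\mathcal Q_0$ therefore has the required property. ∎

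### 2.4 Locally attainable Matérn densities

Claim 1 of [2] shows that any two spectral densities with equal mass and finite second moments are locally attainable in one spectral phase model. A separate, elementary argument shows that two cannot be replaced by three. It uses the filtration by moments familiar from operator stable laws [14].

**Claim 5 (At most two smoothness values when $m=d$).** *Let $C_k$ be an integrable spectral density and let $\eta:\mathbb R^d\to\mathbb R^m$ be measurable. Consider the images of $C_k\,dk$ under $k\mapsto k+A^T\eta_k$, for $A\in\mathbb R^{m\times d}$. The isotropic Matérn densities among them have at most $1+m/d$ distinct smoothness parameters.*

*Proof.* Draw $k$ from the normalized density and put $X=(k,\eta_k)$. Suppose $A_1,\ldots,A_r$ give Matérn densities with smoothness $\nu_1<\cdots<\nu_r$. For a nonzero $z$ in $L_j=\{(u,A_ju):u\in\mathbb R^d\}$, we have $E|z\cdot X|^p<\infty$ exactly when $p<2\nu_j$.

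In a nontrivial relation $\sum z_j=0$ with $z_j\in L_j$, the first nonzero $z_j$ would give $z_j\cdot X$ a finite moment of order $2\nu_j$. So the subspaces $L_j$ are independent, and $rd\le d+m$. ∎

## 3. Stationary extensions

Call a function $V$ on $\mathbb R^M$ *admissible* if it is homogeneous of degree $\alpha$, smooth away from $0$, and satisfies

$$V(z)=\int(1-\cos\omega\cdot z)F(\omega)\,d\omega,\qquad F(\omega)\asymp|\omega|^{-M-\alpha}.$$

We call $F$ its spectral function. The basic example is $|z|^\alpha$. The next claim, proved in Appendix A, reduces the construction of representations to a single model case.

**Claim 6 (Extension).** *Let $0<\nu<1$. Let $\theta$ be a smooth map from a neighborhood of $0\in\mathbb R^d$ to $\mathbb R^M$, and let $V$ be admissible. Assume that*

*(i) $V(d\theta(s)h)=|h|^\alpha$ for all $h$ and all small $s$;*

*(ii) $d^2\theta(0)(u,v)\notin\operatorname{range}d\theta(0)$ for all nonzero $u,v$.*

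*Then every $\nu$-regular function has a representation in dimension $M$ near $0$, with a smooth map and a continuous $K$. In particular it is a covariance function near $0$.*

### 3.1 General dimension

**Claim 7 (Dimension $3d-1$ suffices).** *For $0<\nu<1$, the conclusion of Claim 6 holds with $M=3d-1$.*

*Proof.* Choose unit vectors $e_1,\ldots,e_{2d-1}\in\mathbb R^d$, any $d$ of which are linearly independent. Pad them with zeros as needed. Define $b_i:\mathbb R^{d+i-1}\to\mathbb R^{d+i}$ by

$$b_i(x)=\big(x+(\sin t-t)e_i,\;1-\cos t\big),\qquad t=x\cdot e_i.$$

This map rolls the $e_i$ direction into a circle, and its derivative preserves lengths. So $\theta=b_{2d-1}\circ\cdots\circ b_1$ satisfies (i) with $V(z)=|z|^\alpha$. Moreover,

$$\theta(x)=\big(x,\tfrac12(e_1\cdot x)^2,\ldots,\tfrac12(e_{2d-1}\cdot x)^2\big)+O(|x|^3).$$

A nonzero vector is orthogonal to at most $d-1$ of the $e_i$. Hence for nonzero $u,v$ some product $(e_i\cdot u)(e_i\cdot v)$ is nonzero, which is (ii). ∎

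### 3.2 The case $d=2$

In the plane, complex multiplication gives (ii) with one coordinate fewer. The resulting surface is curved, so we need an anisotropic $V$.

**Claim 8 (Dimension four in the plane).** *If $d=2$ and $0<\nu<(7-\sqrt{33})/2$, the conclusion of Claim 6 holds with $M=4$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. For a real constant $\lambda$ to be chosen, put $\theta(x)=(x-\lambda|x|^2x,\;x^2/2)$. Condition (ii) holds, and

$$d\theta(s)h=\big(h-\lambda(2|s|^2h+s^2\bar h),\;sh\big).$$

We first arrange (i) up to an error $O(|s|^4)$. Take nonzero, nonnegative smooth functions $a$ and $b$, with $a$ compactly supported in $(0,\infty)$ and $b$ even and $\pi$-periodic. Let $V_1(h,w)$ have spectral function

$$F(k,\omega)=|k|^{-4-\alpha}\,a(|\omega|/|k|)\,b(\arg\omega-2\arg k).$$

Since $F$ is homogeneous and smooth away from $0$, so is $V_1$. Also $V_1$ is even in $w$, and $V_1(h,0)$ is a positive multiple of $|h|^\alpha$. The term of $V_1$ that is quadratic in $w$ is the Fourier transform in $k$ of

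$$\tfrac12\int(\omega\cdot w)^2F(k,\omega)\,d\omega=c\,|k|^{-\alpha}\big(|w|^2+\beta\operatorname{Re}(w^2e^{-4i\arg k})\big).$$

Here $c>0$, and $\beta=\int_0^\pi b(t)\cos2t\,dt\big/\int_0^\pi b(t)\,dt$ can be made arbitrarily close to $1$.

For $j=0,\pm4$, the Fourier transform of $|k|^{-\alpha}e^{ij\arg k}$ is, by [19, Chapter IV],

$$2^{2-\alpha}\pi\,\frac{\Gamma(|j|/2+1-\nu)}{\Gamma(|j|/2+\nu)}\,|h|^{\alpha-2}e^{ij\arg h}.$$

Therefore, for small $|w|/|h|$,

$$V_1(h,w)=A_0|h|^\alpha+|h|^{\alpha-2}\Big(A_1|w|^2+A_2\frac{\operatorname{Re}(w^2\bar h^4)}{|h|^4}\Big)+O(|w|^4|h|^{\alpha-4}),$$

where $A_0,A_1>0$ and

$$\frac{A_2}{A_1}=\beta\,\frac{(1-\nu)(2-\nu)}{\nu(1+\nu)}.$$

The hypothesis on $\nu$ says exactly that the last fraction exceeds $1/2$. Choose $b$ so that $2A_2>A_1$. Adding a positive multiple of $|(h,w)|^\alpha$ raises $A_1$ and leaves $A_2$ unchanged. After rescaling, we obtain an admissible $V_2$ with $A_0=1$ and $A_1=2A_2$. Substitution gives

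$$\frac{V_2(d\theta(s)h)}{|h|^\alpha}=1+(A_2-\lambda\alpha)\Big(2|s|^2+\frac{\operatorname{Re}(s^2\bar h^2)}{|h|^2}\Big)+O(|s|^4).$$

We take $\lambda=A_2/\alpha$.

It remains to remove the error. For small $s$ and $h\ne0$, the map $(s,h)\mapsto d\theta(s)h$ is a diffeomorphism onto a conic neighborhood of $(\mathbb C\setminus\{0\})\times\{0\}$. On this neighborhood define $Q$ by

$$Q(d\theta(s)h)=|h|^\alpha-V_2(d\theta(s)h).$$

Then $Q(h,w)$ is smooth, even and homogeneous of degree $\alpha$, and it vanishes to order four at $w=0$.

Let $\chi$ be a smooth radial cutoff that is supported in the unit disc and equals one near $0$. For small $\rho$ put $Q_\rho(h,w)=\chi(w/(\rho|h|))\,Q(h,w)$. The function $Q_\rho(h,\rho w)$ has norm $O(\rho^4)$ in the sense of Claim 10. By that claim and a change of variables, $Q_\rho$ has a signed spectral function bounded by

$$c\rho^6|(k,\rho\omega)|^{-4-\alpha}\le c\rho^{2-\alpha}|(k,\omega)|^{-4-\alpha}.$$

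Since $\alpha<2$, the function $V=V_2+Q_\rho$ is admissible for small $\rho$. It satisfies (i). ∎

## 4. Discussion

For $d\ge3$, no choice of spectral density, phase function and smooth $\theta$ lets the spectral phase models of [2] cover all $\nu$-regular fields, even locally. When $d=3$ there is a field whose law is orthogonal to that of every such model. The generalization (1) does cover them locally, but it needs about $3d$ dimensions.

Our examples are generic polynomial perturbations of a fractional variogram. We have not shown that a particular parametric family attains the lower bounds. The lower bounds require $\theta$ to have a finite but large number of derivatives, and they leave rough embeddings open. The upper bounds are local and use both $\nu<1$ and ellipticity at the base point. The smallest undecided cases are $\mu(2,\nu)\in\{4,5\}$ for $\nu\ge(7-\sqrt{33})/2$, and $9\le\mu(4,\nu)\le11$.

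## References

1. J. Adem, S. Gitler and I. M. James. On axial maps of a certain type. *Bol. Soc. Mat. Mexicana* 17:59–62, 1972.
2. E. Anderes and J. Guinness. A generalized quadratic estimate for random field nonstationarity. arXiv:1603.03496, 2016.
3. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. L. Bornn, G. Shaddick and J. Zidek. Modeling nonstationary processes through dimension expansion. *J. Amer. Statist. Assoc.* 107:281–289, 2012.
5. D. Burago and S. Ivanov. Isometric embeddings of Finsler manifolds. *St. Petersburg Math. J.* 5:159–169, 1994.
6. D. M. Davis. A strong non-immersion theorem for real projective spaces. *Ann. of Math.* 120:517–528, 1984.
7. F. Frick and M. Harrison. Coupled embeddability. arXiv:2107.09816, 2021.
8. M. Ghomi and S. Tabachnikov. Totally skew embeddings of manifolds. arXiv:math/0307044, 2003.
9. J. González. Symmetric bi-skew maps and symmetrized motion planning in projective spaces. arXiv:1702.05457, 2017.
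10. M. Gromov and V. Rokhlin. Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys* 25(5):1–57, 1970.
11. M. Harrison. Introducing totally nonparallel immersions. arXiv:1907.11312, 2019.
12. H. Hopf. Ein topologischer Beitrag zur reellen Algebra. *Comment. Math. Helv.* 13:219–239, 1941.
13. I. Ibragimov and Y. Rozanov. *Gaussian Random Processes*. Springer, 1978.
14. M. Meerschaert and H.-P. Scheffler. *Limit Distributions for Sums of Independent Random Vectors*. Wiley, 2001.
15. C. Paciorek and M. Schervish. Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics* 17:483–506, 2006.
16. O. Perrin and W. Meiring. Nonstationarity in $\mathbb R^n$ is second-order stationarity in $\mathbb R^{2n}$. *J. Appl. Probab.* 40:815–820, 2003.
17. O. Perrin and M. Schlather. Can any multivariate Gaussian vector be interpreted as a sample from a stationary random process? *Statist. Probab. Lett.* 77:881–884, 2007.
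18. P. Sampson and P. Guttorp. Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.* 87:108–119, 1992.
19. E. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.

## Appendix A. Detailed derivations

**Claim 9 (Automatic Hölder continuity).** *Let $\theta:U\to\mathbb R^M$ be $C^1$ on a ball and let $K$ be a stationary covariance. Suppose $N(\theta(x)-\theta(y))\asymp|x-y|^\nu$ on $U\times U$. Then $d\theta$ is injective at some point. Moreover, $|N(z)-N(z')|\le c|z-z'|^\nu$ on the linear span $L$ of the chords $\theta(x)-\theta(y)$.*

*Proof.* The lower bound makes $\theta$ injective. The constant rank theorem, applied at a point of maximal rank, shows that this rank is $d$.

If $Y$ is a mean zero field with covariance $K$, then $\sqrt2N(z-z')=\|Y(z)-Y(z')\|_{L^2}$. Hence $N$ is bounded and subadditive, and $|N(z)-N(z')|\le N(z-z')$.

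The ranges of $d\theta$ span $L$, so we may choose a basis $d\theta(x_i)u_i$ of $L$. The map

$$t\mapsto\sum_i\big(\theta(x_i+t_iu_i)-\theta(x_i)\big)$$

is a local diffeomorphism into $L$ at $t=0$. Every small $z\in L$ is therefore a sum of $\dim L$ chords with $|t_i|\le c|z|$. Subadditivity gives $N(z)\le c|z|^\nu$ for small $z\in L$, and boundedness gives it for the rest. ∎

**Claim 10 (Spectral bound).** *Let $P$ be an even function on $\mathbb R^M$, smooth away from $0$, with $P(0)=0$ and*

$$\|P\|:=\max_{|b|\le M+2}\ \sup_{z\ne0}|z|^{|b|-\alpha}|\partial^bP(z)|<\infty.$$

*Then $P(z)=\int(1-\cos\omega\cdot z)f(\omega)\,d\omega$ for a real even $f$ with $|f(\omega)|\le c\|P\||\omega|^{-M-\alpha}$. If $P$ is supported in the unit ball, then $|f(\omega)|\le c\|P\|(1+|\omega|)^{-M-\alpha}$.*

*Proof.* Use a radial dyadic partition of unity to write $P=\sum_{j\in\mathbb Z}P_j$, with $P_j$ supported where $|z|\asymp2^j$. Put $f_j(\omega)=-(2\pi)^{-M}\int e^{-i\omega\cdot z}P_j(z)\,dz$. Since $P_j(0)=0$, Fourier inversion gives $P_j(z)=\int(1-\cos\omega\cdot z)f_j(\omega)\,d\omega$. Integration by parts gives

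$$|f_j(\omega)|\le c\|P\|\,2^{j(M+\alpha)}\min\{1,(2^j|\omega|)^{-M-2}\}.$$

Because $0<\alpha<2$, these bounds sum to at most $c\|P\||\omega|^{-M-\alpha}$, and dominated convergence applies. If $P$ is supported in the unit ball, $j$ is bounded above and the sum is also at most $c\|P\|$. ∎

*Proof of Claim 6.* After a linear change of $x$ we may assume $A=I$ in Definition 2. Fix a smooth radial $\chi$ on $\mathbb R^M$ that is supported in the unit ball and equals one for $|z|\le1/2$.

*Step 1: a chord determines its endpoints.* For a unit vector $u$ put

$$a(s,u,\tau)=\int_{-1/2}^{1/2}d\theta(s+t\tau u)u\,dt,\qquad\Pi(s,u,\tau)=\Big(\frac a{|a|},\ \tau|a|\Big)\in S^{M-1}\times\mathbb R.$$

By (i), $d\theta(0)$ is injective. So $\Pi$ is smooth near the compact set $\{s=0,\tau=0\}$ and injective on it.

It is also an immersion at each point of that set. If a tangent vector $(\dot s,\dot u,\dot\tau)$ lies in the kernel, the last component gives $\dot\tau=0$. The first shows that $d^2\theta(0)(\dot s,u)+d\theta(0)\dot u$ is parallel to $d\theta(0)u$. Then (ii) gives $\dot s=0$, and $\dot u\perp u$ gives $\dot u=0$.

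Hence $\Pi$ is an embedding on $\{|s|<\rho,|\tau|<\rho\}$ for a small $\rho$. Retracting a tubular neighborhood $\mathcal O$ of its image gives smooth maps $\sigma:\mathcal O\to\{|s|<\rho\}$ and $w:\mathcal O\to\mathbb R^d\setminus\{0\}$ with

$$\sigma\circ\Pi=s,\qquad w\circ\Pi=u/|a|.$$

Choose $\zeta\in C_c^\infty(\mathcal O)$ equal to one on the image of $\{|s|\le\rho/2,|\tau|\le\rho/2\}$.

*Step 2: a small correction.* Define

$$\Psi_\varepsilon(s,h)=\frac{\theta(s+\varepsilon h/2)-\theta(s-\varepsilon h/2)}\varepsilon=|h|\,a\Big(s,\frac h{|h|},\varepsilon|h|\Big),$$

$$E_\varepsilon(s,h)=\varepsilon^{-2\alpha}\gamma(\varepsilon s,\varepsilon^2h)-V(\Psi_\varepsilon(s,h)).$$

The first term of $E_\varepsilon$ is $\gamma_0(\varepsilon s,h)+\varepsilon^{-2\alpha}\gamma_1(\varepsilon s,\varepsilon^2h)$. By (i), the second is $|h|^\alpha+\varepsilon|h|^{\alpha+1}B(s,h/|h|,\varepsilon|h|)$ with $B$ smooth. Definition 2 therefore gives, for all multi-indices $b,b'$,

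$$|h|^{|b|-\alpha}\,|\partial_s^{b'}\partial_h^bE_\varepsilon(s,h)|\longrightarrow0\quad\text{as }\varepsilon\to0,\tag{7}$$

uniformly for $|s|\le\rho$ and bounded $h\ne0$.

Write $e=(z/|z|,\varepsilon|z|)$. Let $P_\varepsilon$ be the even part of

$$\chi(z)\,\zeta(e)\,E_\varepsilon\big(\sigma(e),|z|w(e)\big),$$

which we set to zero at $z=0$ and when $e\notin\mathcal O$. For $|z|\le1$, the derivatives of order $j$ of $\zeta(e)$, $\sigma(e)$ and $w(e)$ are $O(|z|^{-j})$ on the support of $\zeta$, uniformly in $\varepsilon\le1$. Also $|w|$ is bounded above and below there. The chain rule and (7) give $\|P_\varepsilon\|\to0$.

Suppose $z=\Psi_\varepsilon(s,h)$, with $|s|\le\rho/2$ and $h\ne0$ small enough that $|z|\le1/2$ and $\varepsilon|h|\le\rho/2$. Then $e=\Pi(s,h/|h|,\varepsilon|h|)$, so $\sigma(e)=s$ and $|z|w(e)=h$. Since $\Psi_\varepsilon$ is odd in $h$ and $E_\varepsilon$ is even in $h$,

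$$(V+P_\varepsilon)(\Psi_\varepsilon(s,h))=\varepsilon^{-2\alpha}\gamma(\varepsilon s,\varepsilon^2h).\tag{8}$$

*Step 3: positive definiteness.* Let $F$ be the spectral function of $V$. For $\Lambda\ge1$ put $F_\Lambda=\min(F,\Lambda)$. Then $F_\Lambda\ge c_0(1+|\omega|)^{-M-\alpha}$, with $c_0>0$ independent of $\Lambda$. Set

$$R_\Lambda(z)=\int(1-\cos\omega\cdot z)(F-F_\Lambda)\,d\omega.$$

As $\Lambda\to\infty$, the support of $F-F_\Lambda$ shrinks to the origin and $\int|\omega|^2(F-F_\Lambda)\,d\omega\to0$. Hence $R_\Lambda$ is smooth and $\|\chi R_\Lambda\|\to0$.

Fix $\Lambda$ large and then take $\varepsilon$ small. By Claim 10,

$$G:=(V-R_\Lambda)+\chi R_\Lambda+P_\varepsilon=\int(1-\cos\omega\cdot z)f(\omega)\,d\omega$$

with $\frac12F_\Lambda\le f\le\frac32F_\Lambda$. In particular $\int f$ is bounded independently of $\varepsilon$. For small $\varepsilon$, the function

$$K(z)=1-\varepsilon^{2\alpha}G(z)=\Big(1-\varepsilon^{2\alpha}\!\int f\Big)+\varepsilon^{2\alpha}\!\int\cos(\omega\cdot z)f(\omega)\,d\omega$$

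is therefore a continuous stationary covariance.

Finally put $\Theta(x)=\theta(x/\varepsilon)/\varepsilon$. For $x,y$ near $0$ we have $\Theta(x)-\Theta(y)=\Psi_\varepsilon(s,h)$, where $s=(x+y)/(2\varepsilon)$ and $h=(x-y)/\varepsilon^2$. Since $G=V+P_\varepsilon$ on $|z|\le1/2$, equation (8) gives

$$K(\Theta(x)-\Theta(y))=1-\gamma[x,y]=C(x,y).\qquad∎$$
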